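\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Size-Independent Clearance for Link-Preserving Formation Transitions on Solid Graphs and Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety and connectivity certificates for formation tracking presuppose a plan that keeps all agents apart and all selected links short. This paper asks when such a plan exists between two given formations of labeled agents in obstacle-free $\R^d$, $d\ge2$. A link graph is called solid if every $k$-hop neighbourhood, up to the diameter, contains at least $\theta k^d$ agents for a fixed $\theta>0$, as in a square or cubic mesh. For solid graphs and for trees, any two formations with unit spacing and links of bounded length are joined by a transition that keeps unit spacing and needs a communication range independent of the number of agents. For solid graphs, if the spacing may drop by a constant factor, the duration and every agent's path length are also optimal up to size-independent multiplicative and additive constants. The volume condition is sharp: the required range is unbounded if $\theta$ may decay with $k$, however slowly. Both plans are explicit and rest on a parity rule that lets a formation fold without collapsing.
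\end{abstract}

\section{Introduction}
A swarm that changes shape must avoid collisions and keep its communication links. The first requirement pushes agents apart and the second holds them together. Controllers that preserve prescribed links are well established \cite{ji}. Purswani, Agarwal and Tiwari \cite{source} recently certified both requirements for an unmodified finite-time tracking protocol.

Their certificate assumes a plan with positive geometric margin at all times, and no coupling gain can supply that margin. A mission, however, usually specifies only the initial and final formations. Interpolating between them can fail badly. For example, straight-line motion from a square mesh to its mirror image sends whole rows to single points. It is therefore natural to ask whether a fixed clearance at the two ends guarantees a feasible plan for a swarm of any size.

Existing planners address parts of this question. Demaine et al.\ \cite{demaine} achieve constant-factor optimal duration for well-separated robots, without links. Fekete et al.\ \cite{fekete} add connectivity for sufficiently scaled grid configurations, but allow neighbours to change. The recipe in \cite{recipe} joins any two configurations at the price of a possibly large expansion. The leapfrog motion \cite{bezdek} changes all distances monotonically, but takes place in $\R^{2d}$.

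This paper keeps every prescribed link and stays in $\R^d$. The contributions are as follows.
\begin{enumerate}
\item An explicit plan bounds separation, all pairwise distances, individual travel and duration in terms of a \emph{mixing number} of the two formations. For solid link graphs with bounded link lengths, this number is bounded independently of the team size.
\item For every tree, a range proportional to the longest initial or final link suffices, whatever the mixing number.
\item Polynomial dependence on the mixing number is unavoidable, and the volume condition defining solid graphs cannot be relaxed by any factor that decays to zero.
\end{enumerate}

Several ingredients come from metric geometry. The mixing number adapts the regular mappings of David and Semmes \cite{ds}, and the grouping of agents follows the Lipschitz light maps of Cheeger and Kleiner \cite{ck}. The lower bound encodes a continuous obstruction in a lattice, as Dymond, Kalu\v za and Kopeck\'a \cite{dkk} do for a static problem, following Burago--Kleiner and McMullen.

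\section{Background and Problem Definition}
Consider $n\ge2$ labeled agents. A \emph{formation} is a tuple $x=(x_i)$ of points of $\R^d$ with $|x_i-x_j|\ge1$ for $i\ne j$. Here $|\cdot|$ is the Euclidean norm, and $|\cdot|_\infty$ denotes the maximum norm. The positive constants $c,C$ may change from line to line and depend only on $d$, unless stated otherwise.

For formations $x,y$, put
\[
D_{ij}=\max\{|x_i-x_j|,|y_i-y_j|\},\quad \Delta=\max_i|x_i-y_i|.
\]
A \emph{transition} is a continuous path $q(t)$ from $x$ to $y$. It has \emph{separation} $\gamma$ and \emph{expansion} $\Lambda$ if
\[
\gamma\le|q_i(t)-q_j(t)|\le\Lambda D_{ij}\quad\text{for all }t\text{ and }i\ne j.
\]
Its \emph{range} on a graph $\cH$ is the largest length attained by a link of $\cH$.

Separation $\gamma<1$ can always be restored by \emph{dilation}: expand $x$ to $x/\gamma$, follow $q/\gamma$, and contract to $y$. This gives separation $1$ and multiplies range and expansion by $1/\gamma$.

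\begin{assumption}\label{ass}
The agents move freely in $\R^d$, $d\ge2$. The link graph $\cH$ is connected and spans all agents. Its links have length at most $\ell$ in both $x$ and $y$. Links are communication constraints and may cross.
\end{assumption}

For $0<\theta\le1$, call $\cH$ \emph{$\theta$-solid} if its hop balls satisfy
\begin{equation}\label{eq:solid}
\#B_{\cH}(i,k)\ge\theta k^d,\qquad 1\le k\le\operatorname{diam}\cH,
\end{equation}
for every agent $i$. Lattice boxes of bounded aspect ratio are examples.

The \emph{mixing number} of $(x,y)$ is the least $\kappa$ such that, for every $r>0$ and every ball $B$ of radius $r$, each of
\[
\{y_i:x_i\in B\},\qquad\{x_i:y_i\in B\}
\]
can be covered by $\kappa$ balls of radius $r$. For instance, suppose the team splits into $k$ subteams within which distances change by a factor of at most $b$ in either direction. Then $\kappa\le Ckb^d$.

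\noindent\textbf{Problem statement:} Under Assumption~\ref{ass},

\noindent(i) construct collision-free transitions whose range does not grow with $n$;

\noindent(ii) bound their duration and the travel of each agent; and

\noindent(iii) determine how far the hypotheses can be weakened.

\section{Transitions with Bounded Mixing}
This section first reduces planning to the construction of lattice layouts in which few agents share a site. Such layouts are then obtained by quantizing the displacements at successively finer scales.

\subsection{From Layouts to Collision-Free Motion}
A \emph{layout} assigns a site of $\Z^d$ to each agent. Its \emph{load} is the largest number of agents at one site. The layouts
\[
\hat x_i=2\lfloor2\sqrt d\,x_i\rfloor,\qquad \hat y_i=2\lfloor2\sqrt d\,y_i\rfloor
\]
have load $1$. A \emph{hybrid} of two maps into $\R^d$ takes some coordinate functions from the first and the rest from the second.

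\begin{lemma}[Execution of layouts]\label{lem:exec}
Let $z^0=\hat x,z^1,\dots,z^N=\hat y$ be layouts of load at most $K$, consecutive ones differing in only one coordinate function. There is a piecewise linear transition with speeds at most $1$, separation $cK^{-1/d}$, and
\[
|q_i(t)-q_j(t)|\le C\max_\nu|z_i^\nu-z_j^\nu|.
\]
Agent $i$ travels at most $C(1+\sum_\nu|z_i^{\nu+1}-z_i^\nu|)$. The duration is at most $CK(1+\sum_\nu\max_i|z_i^{\nu+1}-z_i^\nu|)$.
\end{lemma}

\begin{proof}
Use coordinates scaled by $4\sqrt d$. Moving all agents linearly to $\hat x$ keeps them at least $2\sqrt d$ apart. The corresponding motion for $y$, reversed, ends the transition.

Suppose one coordinate is to change from $a_i$ to $b_i$. At step $s=0,1,\dots$, give it the value
\begin{equation}\label{eq:median}
\med\{a_i-s,\ b_i,\ a_i+s\}.
\end{equation}
Each agent advances one site per step until it arrives. Each of the three entries defines a layout of load at most $K$, so the load stays at most $3K$. The median is nonexpansive in the maximum norm. Hence the values for $i$ and $j$ differ by at most $\max\{|a_i-a_j|,|b_i-b_j|\}$.

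To execute a step, let $k=\lceil(6K)^{1/d}\rceil$. Divide the cube $p+[0,1]^d$ of each site $p$ into $k^d$ subcubes, and use their lowest corners as parking slots. A moving agent goes diagonally to the centre of its subcube. It then follows axis-parallel lines through subcube centres, within its old and new site cubes, and goes diagonally into a free slot. This route has length at most $C$. Since $d\ge2$, it stays at least $1/(2k)$ from all other slots. A free slot exists because at most $6K$ agents use a site during one step.

Routes starting at distinct sites congruent modulo $4$ are at distance at least $1$, so they can be followed simultaneously. One step therefore takes at most $4^d\cdot3K$ rounds. A last step of the same kind brings each agent to the slot $\hat y_i$. Every agent stays within distance $C$ of its current site, and the stated bounds follow.
\end{proof}

\subsection{Quantized Displacements}

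\begin{theorem}[Transitions with bounded mixing]\label{thm:mix}
Any two formations with mixing number $\kappa$ are joined by a piecewise linear transition with speeds at most $1$, separation $c\kappa^{-1-1/d}$ and expansion $C\kappa$. Agent $i$ travels at most
\[
C\kappa\,(1+|x_i-y_i|),
\]
and the duration is at most $C\kappa^{d+2}(1+\Delta)$.
\end{theorem}

\begin{proof}
Put $w_i=\hat y_i-\hat x_i\in2\Z^d$. For $r\ge1$, the agents lying in a cube of side $2r$ in one of $\hat x,\hat y$ are covered by $C\kappa$ cubes of side $r$ in the other.

\emph{Construction.} Let $r\in\{1,2,4,\dots\}$. The hyperplanes $u_k\in r\Z$ and $u_k-u_l\in r\Z$ define the Freudenthal triangulation \cite{freud} with vertex set $r\Z^d$. It refines the triangulation at scale $2r$. The hat function of height $r$ at a vertex $a$ is
\[
\phi_a(a+u)=\big[r-\max\{0,u_1,\dots,u_d\}+\min\{0,u_1,\dots,u_d\}\big]_+.
\]
These functions sum to $r$ and are $2$-Lipschitz. On each simplex they are affine with integer coefficients.

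For each $a$, consider the agents with $\phi_a(\hat x_i)>0$, and join two of them if $|\hat y_i-\hat y_j|_\infty\le r$. Call the connected components \emph{groups}, and let $G(a,i)$ be the group containing $i$. The $\hat y$-positions of a group lie in $C\kappa$ cubes of side $r$ and are connected by steps of size at most $r$. Hence $w_i$ varies by at most $C\kappa r$ over a group.

In each group $G$, choose an agent $j$ minimizing $|w_j|_\infty$. Let $m_G\in\Z^d$ be $w_j/(2r)$ with each coordinate rounded toward zero. Define the layout
\begin{equation}\label{eq:layout}
z_r(i)=\hat x_i+2\sum_{a:\,\phi_a(\hat x_i)>0}\phi_a(\hat x_i)\,m_{G(a,i)}.
\end{equation}
Since $|2rm_{G(a,i)}-w_i|\le C\kappa r$,
\begin{equation}\label{eq:close}
|z_r(i)-\hat y_i|\le C\kappa r.
\end{equation}
The choice of $j$ and the direction of rounding give
\begin{equation}\label{eq:still}
z_r(i)=\hat x_i\quad\text{whenever }2r>|w_i|_\infty.
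\end{equation}
At $r=1$ every group is a single agent, so $z_1=\hat y$.

Start at the least $r$ with $2r>\max_i|w_i|_\infty$ and repeatedly halve the scale. Pass from $z_{2r}$ to $z_r$ through hybrids, one coordinate at a time.

\emph{Distances.} Let $\hat D=\max\{|\hat x_i-\hat x_j|_\infty,|\hat y_i-\hat y_j|_\infty\}$, so that $\hat D\le CD_{ij}$. If $\hat D>r$, then \eqref{eq:close} gives $|z_r(i)-z_r(j)|\le C\kappa\hat D$.

If $\hat D\le r$, the two agents share a group at every vertex where both have positive weight. Thus
\[
z_r(i)-z_r(j)=\hat x_i-\hat x_j+2\sum_a\big(\phi_a(\hat x_i)-\phi_a(\hat x_j)\big)m_a,
\]
where $m_a$ belongs to the group of $i$ or $j$ at $a$. The sum has at most $2d+2$ terms, and its coefficients add to zero. Every $m_a$ is within $C\kappa$ of $w_i/(2r)$. The bound $C\kappa\hat D$ follows again, and it extends to hybrids.

\emph{Load.} Fix a hybrid of $z_{2r}$ and $z_r$. Assign to each agent a $d$-simplex of scale $r$ containing $\hat x_i$ and a grid cube of side $r$ containing $\hat y_i$. Agents with the same assignment form a \emph{cell}. At each vertex of either scale, the members of a cell with positive weight lie in one group. By \eqref{eq:layout}, the hybrid therefore has the form
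\begin{equation}\label{eq:parity}
i\mapsto(I+2A)\hat x_i+b,\qquad A\in\Z^{d\times d},
\end{equation}
on each cell. The determinant of $I+2A$ is odd, so the hybrid is injective on each cell.

By \eqref{eq:close}, the agents at a site $p$ satisfy $|\hat y_i-p|\le C\kappa r$. This allows $C\kappa^d$ grid cubes, each paired with at most $C\kappa$ simplices. The load is thus at most $K=C\kappa^{d+1}$.

\emph{Travel.} The passage from $z_{2r}$ to $z_r$ moves each agent by at most $C\kappa r$. By \eqref{eq:still}, it moves agent $i$ only if $2r\le|w_i|_\infty$. Summing over $r$ and applying Lemma~\ref{lem:exec} completes the proof.
\end{proof}

\begin{remark}
The layouts are computed locally. By \eqref{eq:layout} and \eqref{eq:still}, the sites visited by agent $i$ depend only on agents that start within $C(1+|x_i-y_i|)$ of it.
\end{remark}

\subsection{Solid Link Graphs}
For a solid graph, short links force bounded mixing. The packing argument is a discrete form of \cite[Lemma~12.6]{ds}.

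\begin{corollary}[Solid graphs]\label{cor:solid}
Under Assumption~\ref{ass}, if $\cH$ is $\theta$-solid, then $\kappa\le C\ell^d/\theta$. All factors in Theorem~\ref{thm:mix} then depend only on $d,\ell,\theta$. Moreover, there is a transition with separation $1$ and range at most $C\ell(\ell^d/\theta)^{2+1/d}$.
\end{corollary}

\begin{proof}
Consider the agents with $x_i\in B(p,r)$. If $r<2\ell$, there are at most $C\ell^d$ of them. Otherwise put $k=\lfloor r/(2\ell)\rfloor$, and choose a maximal subset $S$ of them with pairwise hop distances exceeding $2k$.

The hop balls of radius $k$ about $S$ are disjoint and are placed by $x$ inside $B(p,2r)$. If $\#S\ge2$, then \eqref{eq:solid} applies and gives $\#S\cdot\theta k^d\le Cr^d$. Hence $\#S\le C\ell^d/\theta$. Every agent considered is within $2k$ hops of $S$, so its $y$-position is within $r$ of that of a member of $S$. Exchanging $x$ and $y$ gives the bound on $\kappa$. The last claim follows by dilation.
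\end{proof}

\section{Transitions on Trees}
A tree can be coiled in one formation and extended in the other, so its mixing number may be large. This section uses the parity rule differently. One root path at a time is laid on a line, and the branches are lifted away from that line so that different scales do not overlap.

\begin{theorem}[Trees]\label{thm:tree}
Under Assumption~\ref{ass}, if $\cH$ is a tree, there is a piecewise linear transition with separation $1$ and range at most $C\ell$.
\end{theorem}

\begin{proof}
Choose a root $o$, and an integer $\lambda\le C\ell$ bounding the link lengths in $\hat x$ and $\hat y$. Write $|v|$ for the depth of $v$, and $v_k$ for its ancestor of depth $2^k\lfloor|v|/2^k\rfloor$. Put $r_k=\lambda2^k$ and $b_v=\lambda|v|e_1-\hat x_v$. Then
\[
|\hat x_v-\hat x_{v_k}|_\infty\le r_k,\qquad |b_{v_{k+1}}-b_{v_k}|_\infty\le2r_k.
\]

\emph{Branch maps.} Let $[b]_a$ denote the vector $b$ with each coordinate clipped to $[-a,a]$. For each $v$ define
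\begin{align*}
g_k(u)&=\med\{0,\ |u-\hat x_{v_k}|_\infty-2r_k,\ r_k\},\\
J_k(u)&=[b_{v_{k+1}}-b_{v_k}]_{2g_k(u)}+12g_k(u)e_2,\\
F_v(u)&=u+b_v+\textstyle\sum_{k\ge0}J_k(u).
\end{align*}
Put $s=|u-\hat x_v|_\infty$. Then $g_k=0$ for $s\le r_k$, and $g_k=r_k$ for $s\ge4r_k$. At most three terms vary near any point, so $F_v$ is $C$-Lipschitz. It maps $\Z^d$ into itself, and $F_v(\hat x_v)=\lambda|v|e_1$.

Call the least $k\ge0$ with $s<4r_k$ the \emph{level} of $u$. The terms below that level telescope, giving
\begin{equation}\label{eq:level}
F_v(u)=u+b_{v_k}+12(r_k-\lambda)e_2+J_k(u)+J_{k+1}(u).
\end{equation}
This formula has three consequences.
\begin{enumerate}
\item $|F_v(u)-\lambda|v_k|e_1|\le Cr_k$.
\item If $k\ge1$, the second coordinate of $F_v(u)$ is at least $-5r_k+6r_k=r_k$, since each $J_l$ has nonnegative second coordinate.
\item The formula depends on $v$ only through $v_k$. For fixed $k$ and $v_k$, it selects among at most $C$ affine maps whose linear parts are congruent to $I$ modulo $2$.
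\end{enumerate}

Fix a path $P$ starting at the root, and a site $p$. Suppose $F_v(u)=p$ with $v\in P$. By 1) and 2), there are at most $C$ possible levels $k$. For each, 1) leaves at most $C$ choices of $v_k\in P$, because $|v_k|$ is a multiple of $2^k$. By 3), there are at most $C$ such points $u$ in total.

If $v'$ is a child of $v$, the levels of a point for $v$ and $v'$ differ by at most one. The second coordinate of any hybrid of $F_v$ and $F_{v'}$ therefore determines both levels up to $C$ choices. Parity is preserved under hybrids, so each hybrid is at most $C$-to-one.

Define $G_v$ in the same way from $\hat y$.

\emph{Layouts.} Traverse the tree depth first, and let $P$ be the current root path. Let $\pi(i)$ be the deepest ancestor of $i$ on $P$, possibly $i$ itself. Mark a vertex as finished just before leaving it for the last time. Place $i$ at $F_{\pi(i)}(\hat x_i)$ if it is unfinished, and at $G_{\pi(i)}(\hat y_i)$ otherwise.

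Since $\hat x$ and $\hat y$ are injective, this layout has load at most $C$. The ends of a link disjoint from $P$ use the same Lipschitz map. Both ends of a link at $v\in P$ lie within $C\lambda$ of $\lambda|v|e_1$. All links therefore have length at most $C\lambda$.

Descending from $v$ to $v'$ changes the subtree of $v'$ from $F_v$ to $F_{v'}$. Finishing a vertex does not move it. Ascending from $v'$ changes its subtree from $G_{v'}$ to $G_v$. Perform each change through hybrids. These have bounded load by the count above, and links of length at most $C\lambda$.

The traversal starts at $F_o\circ\hat x$, which differs from a translate of $\hat x$ only in the second coordinate. It ends at $G_o\circ\hat y$, which is related to $\hat y$ in the same way. Lemma~\ref{lem:exec} and dilation complete the proof.
\end{proof}

\subsection{Closed-Loop Certificate}
The protocol of \cite{source} tracks any $C^1$ plan exactly after a finite time, for every symmetric positive semidefinite coupling matrix. Let $\rho_0$ be $\sqrt2$ times the norm of the initial tracking errors with their mean removed. By \cite[Theorem~3]{source}, agents stay more than $d_{\rm safe}$ apart and all links of $\cH$ stay within $R_c$, provided that planned distances exceed $d_{\rm safe}+\rho_0$ and planned links are shorter than $R_c-\rho_0$.

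\begin{corollary}[Endpoint certificate]
Under Assumption~\ref{ass}, let $\cH$ be $\theta$-solid or a tree. Let $\Gamma$ be the corresponding range bound of Corollary~\ref{cor:solid} or Theorem~\ref{thm:tree}. If
\[
d_{\rm safe}+\rho_0<1,\qquad \Gamma+\rho_0<R_c,
\]
there is a plan from $x$ under which the protocol reaches $y$ in finite time, without collision or loss of a link of $\cH$.
\end{corollary}

\begin{proof}
Reparametrize the transition with separation $1$ so that it comes to rest at the ends of each linear piece, and hold it at $y$ afterwards. This $C^1$ plan meets both conditions.
\end{proof}

\section{Limits of Size-Independent Clearance}
This section shows that neither the dependence on $\kappa$ nor the order of growth in \eqref{eq:solid} can be removed. An agent is viewed as the point $(x_i,y_i)\in\R^{2d}$. A transition then becomes a homotopy between the two projections onto $\R^d$.

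Three classical results are used.
\begin{itemize}
\item \emph{Browder's theorem} \cite{browder}: if $B$ is a closed cube and $\Theta:B\times[0,1]\to B$ is continuous, then $\{(p,t):\Theta(p,t)=p\}$ has a connected component meeting both $t=0$ and $t=1$.
\item \emph{Lebesgue's covering theorem} \cite{hw}: if open sets cover a closed $d$-cube and no point lies in more than $d$ of them, one of them meets two opposite faces.
\item \emph{The local lemma} \cite{as}: finitely many events of probability at most $\pi$, each mutually independent of all but $k$ others, can all be avoided if $e\pi(k+1)\le1$.
\end{itemize}

\subsection{Two Covering Lemmas}
Let $L$ be large, $\delta=L^{-d}$ and $Q=[0,1]^{2d}$. Let $\Sigma$ be the set of affine maps $\sigma=(\xi,\zeta):[0,1]^d\to\R^d\times\R^d$ with coefficients in $[-1,1]$ for which both $\xi$ and $\zeta$ are singular. In the next two lemmas, constants and the threshold for $L$ may also depend on a fixed $C_0$.

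\begin{lemma}[Stable covering]\label{lem:stable}
Let $h_t:\R^{2d}\to\R^d$ be $L$-Lipschitz and continuous in $t\in[0,1]$. Suppose that $|h_0(u,v)-u|\le\delta$ and $|h_1(u,v)-v|\le\delta$ on $Q$, and that
\[
\vol\big(Q\cap h_t^{-1}B(p,6\delta)\big)\le C_0\delta^d\quad\text{for all }p,t.
\]
Then there are $t$, $p$ and $\sigma\in\Sigma$ such that every continuous map uniformly within $\delta$ of $h_t\circ\sigma$ attains $p$.
\end{lemma}

\begin{proof}
Let the cube $B$ contain the unit neighbourhoods of all $h_t(Q)$. Triangulate $B\times[0,1]$ by barycentric subdivision of a fine product grid. Colour each vertex by the dimension of the grid face of which it is the centre. Each top simplex $\tau$ has one vertex of each colour $0,\dots,d+1$ and meets at most $C$ others. Fix $(p_\tau,t_\tau)\in\tau$. Take the grid so fine that, for all $(p,t)\in\tau$, we have $|p-p_\tau|\le\delta$ and $|h_t-h_{t_\tau}|\le\delta$ on $Q$.

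Give the vertices independent uniform labels in $[0,1]^d$. For a point $w\in\tau$, let $b_k$ be its barycentric coordinates and $A_k$ the labels, both indexed by colour. Put $\beta=b_d+b_{d+1}$ and
\[
u=\frac{\sum_{k<d}b_kA_k}{\max\{1-\beta,1/2\}},\qquad
v=\frac{b_dA_d+b_{d+1}A_{d+1}}{\max\{\beta,1/2\}}.
\]
This defines a continuous map $(u,v):B\times[0,1]\to Q$. When $\beta\le1/2$, the point $u$ lies in $U_\tau=\operatorname{conv}\{A_0,\dots,A_{d-1}\}$. When $\beta\ge1/2$, the point $v$ lies in $V_\tau=[A_d,A_{d+1}]$.

Call $\tau$ bad if $p_\tau$ is within $5\delta$ of $U_\tau\cup V_\tau$, or of $h_{t_\tau}(u,v)$ for some $w\in\partial\tau$ with $\beta=1/2$. For fixed weights, the convex combinations involved have densities at most $C$, and $u,v$ are independent. Each set of weights has dimension at most $d-1$. A union bound over nets of mesh $c\delta/L$ shows that $\tau$ is bad with probability at most
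\[
C(L/\delta)^{d-1}\delta^d=C/L.
\]
By the local lemma, fix labels for which no simplex is bad.

For $w=(p,t)$ put $H(w)=h_t(u,v)$, and let
\[
Z=\{w:\beta=1/2,\ |H(w)-p|\le3\delta\}.
\]
The set $Z$ misses every $\partial\tau$, so the compact sets $Z\cap\tau$ are disjoint. On $Z\cap\tau$ we have $(u,v)=\sigma_\tau(s)$, where $s=2(b_1,\dots,b_{d-1},b_{d+1})$ and $\sigma_\tau\in\Sigma$ has components
\[
A_0+\sum_{k=1}^{d-1}s_k(A_k-A_0),\qquad A_d+s_d(A_{d+1}-A_d).
\]

If the lemma fails, each $\tau$ has a continuous map $f_\tau$ within $\delta$ of $h_{t_\tau}\circ\sigma_\tau$ that omits $p_\tau$. On $Z\cap\tau$ define
\[
E(w)=\big(f_\tau(s)-p_\tau\big)-\big(H(w)-p\big).
\]
Then $|E|\le3\delta$. Extend $E$ continuously to $B\times[0,1]$ with the same bound, and put $\Theta=H+E$.

A solution of $\Theta(p,t)=p$ has $|H-p|\le3\delta$. It cannot have $\beta=1/2$, because $\Theta-p=f_\tau-p_\tau\ne0$ on $Z\cap\tau$. At $t=0$ it has $|u-p_\tau|\le5\delta$, which forces $\beta>1/2$. At $t=1$ the same argument forces $\beta<1/2$. This contradicts Browder's theorem.
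\end{proof}

The next lemma is a finite-resolution version of the fact that images of regular mappings have interior points \cite{dkk}.

\begin{lemma}[Interior of an image]\label{lem:ball}
Let $0<\alpha\le L^{-d}$, and let $F:[0,r]^d\to\R^d$ be $2L$-Lipschitz. Suppose $\vol F^{-1}B(p,s)\le C_0s^d$ for all $p$ and $s\ge\alpha r$. Then the image of $F$ contains a closed ball of radius $\alpha r$.
\end{lemma}

\begin{proof}
Otherwise, every cube of a grid of side $3\alpha r$ has an interior point outside the image. Compose $F$ with radial projection from these points onto the $(d-1)$-skeleton. Cover the skeleton by relatively open sets of diameter at most $\alpha r$, with no point in more than $d$ sets. Apply Lebesgue's theorem to the components of their preimages.

This gives a connected set that joins two opposite faces and has $F$-image of diameter at most $C\alpha r$. Its $(\alpha r/L)$-neighbourhood in $[0,r]^d$ has volume at least $cr(\alpha r/L)^{d-1}$ and is mapped into a ball of radius $C\alpha r$. Hence $\alpha\ge cL^{1-d}$, which is false for large $L$.
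\end{proof}

\subsection{A Hard Pair of Layouts}
The definitions of $D_{ij}$ and of the mixing number apply equally to layouts.

\begin{lemma}[Forced crowding]\label{lem:hard}
Fix $C_1$. For every sufficiently large $\Lambda$, there are layouts $\bar x,\bar y$ of load at most $2^d+d$ and mixing number at most $\Lambda^C$ for which no continuous path $q$ on $[0,1]$ satisfies all of the following:

\noindent(i) $|q_i(0)-\bar x_i|\le C_1$ and $|q_i(1)-\bar y_i|\le C_1$ for all $i$;

\noindent(ii) $|q_i(t)-q_j(t)|\le\Lambda(1+D_{ij})$ for all $i,j,t$;

\noindent(iii) every ball of radius $r\ge\Lambda$ contains at most $C_1r^d$ agents at all times.
\end{lemma}

\begin{proof}
Put $L=\sqrt d\,\Lambda$. A \emph{patch} of side $r$ with corner $(u,v)$ is the set $\{(u+z,v+z):z\in[0,r]^d\}$, carrying Lebesgue measure in $z$.

\emph{Background.} Let $N=\lceil L^{d+2}\rceil$. For $j,k\in\{0,\dots,N-1\}^d$, take the patch of side $N^{-2}$ with corner
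\[
(j/N+k/N^2,\ k/N+j/N^2).
\]
Each cube of the $1/N$-grid of $Q$ receives one patch, whose measure equals the volume of that cube. In either factor, the projections of these patches tile $[0,1]^d$.

\emph{Sheets.} Let $\eta=\delta/(10L)$ and $M=\lceil L^{d+1}\rceil$. Choose a uniform $\eta$-net $\Sigma_0\subset\Sigma$ of size at most $L^C$. For a suitable $\epsilon=L^{-C}$, each $\sigma\in\Sigma_0$ has affine perturbations $\sigma_1,\dots,\sigma_M$, called sheets, with these properties:
\begin{itemize}
\item each $\sigma_k$ is within $3\eta$ of $\sigma$;
\item both components of $\sigma_k$ have all singular values at least $\epsilon$;
\item in either factor, no point is within $\epsilon$ of the images of $d+1$ sheets.
\end{itemize}
To obtain them, raise all singular values below $\epsilon$ to $\epsilon$. Each component image then lies within $\sqrt d\,\epsilon$ of a hyperplane. Translate it along the unit normal by an independent uniform amount in $[0,\eta]$. Any $d+1$ normals satisfy a linear relation whose largest coefficient has modulus $1$. A common point of the $\epsilon$-neighbourhoods forces the same combination of the offsets to have modulus at most $C\epsilon$. This has probability at most $C\epsilon/\eta$. A union bound over at most $2(M\#\Sigma_0)^{d+1}$ cases proves the claim.

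Put $\alpha=\epsilon L^{-d}$ and $r_k=\alpha^{2k}$. On each sheet $\sigma_k$, place patches of side $r_k$ with corners
\[
\sigma_k(s),\qquad s\in[0,1]^d\cap(2\sqrt d\,r_k/\epsilon)\Z^d.
\]
In either factor, points of the patches at $s\ne s'$ are at distance between $\epsilon|s-s'|/2$ and $C|s-s'|$. The patches of one sheet therefore have disjoint projections. On their union, either projection is a $(C/\epsilon)$-Lipschitz function of the other. Altogether, each point of either factor lies in at most $2^d+d$ projected patches.

\emph{Layouts.} Let $\mu$ be the sum of all patch measures, and put $r_*=\alpha^{2M+1}$. Take a large integer $S\ge\max\{N,L/r_*\}$. For each patch, with corner $(u,v)$ and side $r$, and each $z\in\Z^d\cap[0,Sr]^d$, create an agent with
\[
P_i=(u+z/S,\ v+z/S),\qquad(\bar x_i,\bar y_i)=\lfloor SP_i\rfloor.
\]
By compactness, the loads are at most $2^d+d$ for large $S$. There are at most $L^C$ sheets and background patches, so the mixing number is at most $L^C$.

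\emph{Contradiction.} Suppose $q$ exists. Constants may now depend on $C_1$. Define $h_t$ coordinatewise by
\[
h_t^l(P)=\min_i\{q_i^l(t)/S+\Lambda|P-P_i|\}.
\]
It is $L$-Lipschitz and continuous in $t$. By (ii), $|h_t(P_i)-q_i(t)/S|\le CL/S$. By (iii),
\begin{equation}\label{eq:density}
\mu\big(h_t^{-1}B(p,r)\big)\le Cr^d\qquad(r\ge r_*).
\end{equation}
On a cube of the $1/N$-grid, $h_t$ varies by at most $CL/N\le C\delta/L$. The background patches, (i) and \eqref{eq:density} thus verify the hypotheses of Lemma~\ref{lem:stable}.

Take $t,p,\sigma$ from that lemma, and let $\sigma_1,\dots,\sigma_M$ be the sheets of a nearest net point. Each $h_t\circ\sigma_k$ is within $4L\eta\le\delta/2$ of $h_t\circ\sigma$. It still attains $p$ after any translation of size at most $\delta/2$. Its image therefore contains $B_0=B(p,\alpha)$.

Suppose $B_{k-1}\subset B_0$ is a ball of radius $\alpha^{2k-1}$. Its centre is the image of a point of $\sigma_k$. Some patch of that sheet lies within $Cr_k/\epsilon$ of this point. Since $CLr_k/\epsilon<\alpha^{2k-1}$, the patch is mapped into $B_{k-1}$. By \eqref{eq:density} and Lemma~\ref{lem:ball}, its image contains a ball $B_k$ of radius $\alpha^{2k+1}$.

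The centre $p_*$ of $B_M$ now lies in the images of $M$ distinct patches. Each contributes at least $c(r_*/L)^d$ to $\mu(h_t^{-1}B(p_*,r_*))$. Then \eqref{eq:density} gives $M\le CL^d$, which is false for large $L$.
\end{proof}

\subsection{Necessity of the Hypotheses}

\begin{theorem}[Lower bounds]\label{thm:lower}
There are $c,\ell_0>0$, depending only on $d\ge2$, with the following properties.

\noindent(a) For every sufficiently large $\kappa$, there are two formations with mixing number at most $\kappa$ between which every transition with separation $1$ has expansion at least $\kappa^c$.

\noindent(b) Let $\psi:\mathbb N\to(0,1]$ decrease to zero, and let $R\ge1$. There are $\cH,x,y$ satisfying Assumption~\ref{ass} with $\ell=\ell_0$ and
\[
\#B_{\cH}(i,k)\ge c\,\psi(k)k^d,\qquad1\le k\le\operatorname{diam}\cH,
\]
for all $i$, such that every transition with separation $1$ has range greater than $R$.
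\end{theorem}

\begin{proof}
A layout $z$ of load at most $K$ yields the formation $Kz_i+\iota_ie_1$, where $\iota_i\in\{0,\dots,K-1\}$ distinguishes the agents at one site.

(a) Apply this conversion to the layouts of Lemma~\ref{lem:hard}, with $K=2^d+d$. The mixing number changes by at most a constant factor. If $q$ has separation $1$ and expansion $c\Lambda$, then $q/K$ satisfies (i)--(iii) with $C_1$ depending only on $d$. This is impossible. Take $\Lambda$ to be a small power of $\kappa$.

(b) Start again from $\bar x,\bar y$. For each $i$, take a unit cube placed at $\bar x_i+[0,1]^d$. For each pair $i<j$, put $T=2\lceil D_{ij}\rceil+2$ and choose $o_{ij}\in(0,1)^d$. Take a bar $[0,T]\times[0,a]^{d-1}$, placed by
\[
(s,z)\mapsto\bar x_i+o_{ij}+\tfrac sT(\bar x_j-\bar x_i)+(\min\{s,T-s\},z).
\]
This map is $C$-bi-Lipschitz on each half of the bar. Define a second placement using $\bar y$.

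Three translated polygonal curves share a point only if their relative translations lie in a set of dimension at most $3<2d$. For generic $o_{ij}$ and small $a$, therefore, no three bars meet in either placement.

Replace each cube and bar by its grid graph of mesh $1/S$, for a new large integer $S$. Link the corners $(0,0)$ and $(T,0)$ of each bar to the grid points nearest $o_{ij}$ in cubes $i$ and $j$, respectively. This defines $\cH$. Multiplying the placements by $S$ and rounding gives layouts with load at most $K=C$ and links of length at most $C$. Convert them into formations.

Every agent lies in a grid box whose sides are at least $aS/2$. Hence $\#B_{\cH}(i,k)\ge c\min\{k,aS\}^d$. Also $\operatorname{diam}\cH\le AS$, with $A$ and $a$ independent of $S$. The volume bound follows once $\psi(\lfloor aS\rfloor)\le(a/A)^d$.

Suppose a transition has separation $1$ and range at most $R$. Let $q_i$ be the position of the corner agent of cube $i$, divided by $KS$. Then (i) holds. The corners of cubes $i$ and $j$ are at most $CS(1+D_{ij})$ hops apart, so (ii) holds when $\Lambda\ge CR$. Each cube has at least $S^d$ agents, all within $dRS$ of its corner, so packing gives (iii). The constant $C_1$ again depends only on $d$. Choosing $\Lambda$ large at the outset contradicts Lemma~\ref{lem:hard}.
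\end{proof}

\section{Illustrative Example}
Consider a planar square mesh with sites $(u_1,u_2)$, and its mirror image $(-u_1,u_2)$. Linear interpolation multiplies the first coordinate by $1-2t$ and collapses every row at $t=1/2$. Under \eqref{eq:median}, the first coordinate at step $s$ is instead
\[
\begin{cases}
u_1+s,&u_1\le-s/2,\\
-u_1,&|u_1|\le s/2,\\
u_1-s,&u_1\ge s/2.
\end{cases}
\]
The mesh forms a pleat whose reversed middle layer widens until it contains the whole team. The slopes are $1,-1,1$, so at most three agents share a site and no link lengthens in the layout. The parity rule \eqref{eq:parity} produces such folds at every scale of a general transition.

\section{Conclusion}
For solid link graphs and for trees in free space, a clearance factor independent of the team size guarantees a collision-free, link-preserving transition. Geometric feasibility can therefore be certified from the two end formations. For solid graphs, accepting a constant loss of separation also gives duration and individual travel that are optimal up to constants. The worst-case expansion at unit separation lies between two positive powers of the mixing number, and the volume condition cannot be weakened by a decaying factor.

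The constants have not been optimized, and no simulations are reported. The exact exponent of the mixing number, time-optimal transitions on trees, and the case of general planar link graphs are not settled here.

\end{document}
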